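# A Short Proof of Benign Overfitting in Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In personalized federated learning, one overparameterized model is fitted to the data of all clients, and each client adapts it by a gradient step. For linear regression, Chen and Chen bounded the excess risk of the minimum norm solution in terms of effective ranks. We give a short and complete proof of their bound. The nested training problem is ordinary interpolation after the pooled data are multiplied by a matrix with orthonormal rows. Two matrix inequalities then control every error term, and one elementary lemma yields both. The original statement leaves its constant unspecified. We show that it is false with an absolute constant, and prove it with a constant depending on a nondegeneracy parameter of the clients. We need no bound on traces, no common eigenvectors and no prior on the client parameters.**

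***Index Terms*—federated learning, meta learning, benign overfitting, minimum norm interpolation**

## I. Introduction

Clients in federated learning (FL) rarely share a data distribution, so a single model may serve some of them poorly. Model agnostic meta learning (MAML) addresses this by learning an initial model that each client adapts to its own data [3]. With more parameters than samples, training fits even the label noise. Chen and Chen [1, Theorem 1] give an excess risk bound that describes when this is harmless.

Such a bound appears much harder than its counterpart in ordinary regression. Adaptation makes the design cubic in the features and correlates the noise, and the covariance changes from client to client. This raises a question:

> *How much of the nested structure does a proof have to analyze?*

We show that a single estimate, for one client and one fixed direction, is enough.

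### A. Related works

Three lines of work are relevant.

a) **Overparameterized meta learning:** The paper [1] outlines a proof that treats three error terms by separate concentration arguments. The closest work is its longer version [2], which assumes in addition bounded traces, bounded relative heterogeneity and an isotropic prior on the client parameters. Its main text, on which our comparison is based, names higher order moments and differing eigenvectors among the obstacles. Bernacchia [4] and Ju, Liang and Shroff [5] study the minimum norm solution for Gaussian features, and [5] writes the training loss as one stacked least squares problem. Huang, Liang and Huang [6] analyze stochastic gradient descent. We have not seen the normalization in Proposition 1 used for this problem.

b) **Benign overfitting:** The effective ranks and the division of the spectrum into a head and a tail come from Bartlett et al. [7]. Deducing risk bounds from a few properties of the design, in particular of its Gram matrix, follows [8], [9].

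c) **Lower bounds for random matrices:** Lemma 2 is an elementary form of the Gaussian smoothing method of Audibert and Catoni [10] and Oliveira [11]; see also [12]. Projecting away all rows outside a block, as in Lemma 3, is a device used by Rudelson and Vershynin [13].

### B. Our contributions

- **C1)** We reduce MAML training to interpolation with a compressed design. The noise is uncorrelated again, and the Gram matrix and trace estimates for the raw data carry over unchanged.
- **C2)** We derive the bound of [1] from the scalar Hanson–Wright and Bernstein inequalities. We use no earlier benign overfitting theorem, no moment expansion of the adapted design and no concentration of a $d\times d$ sample covariance.
- **C3)** We show that the printed statement needs two qualifications. Its constant must depend on the nondegeneracy of the clients, and the condition $k^*\le cMN$, present in [1, Lemma 4] and in [2], must be kept. We prove the theorem with these qualifications.

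## II. Preliminaries: MAML based personalized FL

There are $M$ clients, drawn from a population. Client $m$ holds $N$ training samples $(X_m^t,y_m^t)$ and $N$ validation samples $(X_m^v,y_m^v)$, where $X_m^t,X_m^v\in\mathbb R^{N\times d}$. Put $n=MN$. For a step size $\alpha$, the estimator $\hat\theta_0$ is the minimizer of least Euclidean norm of

$$\sum_{m=1}^M\Big\|X_m^v\Big(\theta-\frac\alpha N X_m^{t\top}(X_m^t\theta-y_m^t)\Big)-y_m^v\Big\|^2. \tag{1}$$

Let $Q_m$ be the feature covariance of client $m$ and $\theta_m^{\rm gt}$ its true parameter. Write $\|v\|_D^2=v^\top Dv$ and

$$W_m=(I-\alpha Q_m)Q_m(I-\alpha Q_m),\qquad W=\mathbb E_m W_m,\qquad \Sigma=\frac1M\sum_{m=1}^M W_m .$$

The matrix $\Sigma$ is called $\overline{\mathbf W}_M$ in [1]. As in [1, Eq. (8)], the test error is $\mathcal R(\theta)=\mathbb E_m\|\theta-\theta_m^{\rm gt}\|_{W_m}^2$; Remark 2 treats its finite-$N$ correction. If $\theta_0^*$ minimizes $\mathcal R$, the excess risk is

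$$\mathcal E=\mathcal R(\hat\theta_0)-\mathcal R(\theta_0^*)=\|\hat\theta_0-\theta_0^*\|_W^2. \tag{2}$$

Unless stated otherwise, probabilities are conditional on the $M$ clients. For matrices, $\|\cdot\|$ is the operator norm.

## III. Main Results: A short benign overfitting analysis

We first fix the model, then state the theorem with examples, and finally give the proof.

### A. Model and assumptions

All samples are independent, and those of client $m$ are copies of $(x,y)$ with $y=x^\top\theta_m^{\rm gt}+\epsilon$. We use the assumptions of [1], with the noise condition understood conditionally on the features, as in [7].

**Assumption.**

1. $2n<d$.
2. Given $x$, the noise has mean zero, variance $\sigma^2$ and subgaussian norm at most $\sigma_\epsilon\sigma$.
3. $x=V_m\Lambda_m^{1/2}z$, where $Q_m=V_m\Lambda_mV_m^\top$ is a spectral decomposition. The entries of $z$ are independent and centered, with variance one and subgaussian norm at most $\sigma_x$.
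4. $\|Q_m\|\le\lambda_{\max}$.

Let $\kappa\ge1$ be a number such that, for $m=1,\dots,M$,

$$\Sigma\preceq\kappa W_m,\qquad W\preceq\kappa\Sigma,\qquad Q_m\preceq\kappa W_m. \tag{3}$$

Such a number exists whenever the $W_m$ are invertible. For example, suppose $|\alpha|\lambda_{\max}\le1/2$. Then $\kappa=4$ works if $\frac12W\preceq W_m\preceq\frac32W$, however ill conditioned $W$ is. If Assumption 4 is read as a two-sided bound on the eigenvalues, then $\kappa=9\lambda_{\max}/\lambda_{\min}$ works with no further condition.

Throughout, $c,C$ and their indexed variants are positive constants depending only on $\sigma_x$, $\sigma_\epsilon$, $\kappa$ and an upper bound on $|\alpha|\lambda_{\max}$. The exception is $c_1$, which denotes the constant of [1]. We also let $\nu$ be the least number with $W_m\preceq\nu\Sigma$ for all $m\le M$. Always $\nu\le M\le n$, and no constant depends on $\nu$.

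Stack the training rows of client $m$ above its validation rows to form $(X_m,y_m)$. Stack all clients to form $X\in\mathbb R^{2n\times d}$ and $y\in\mathbb R^{2n}$. Define

$$K_m=\frac\alpha N X_m^vX_m^{t\top},\qquad U_m=(I+K_mK_m^\top)^{-1/2}\,[\,-K_m\ \ I\,],$$

$$U=\operatorname{diag}(U_1,\dots,U_M),\qquad A=UX .$$

**Proposition 1 (MAML as compressed interpolation).** *We have $UU^\top=I_n$. If $XX^\top$ is invertible, then*

$$\hat\theta_0=A^\dagger Uy,\qquad A^\dagger=A^\top(AA^\top)^{-1}.$$

*Proof.* The first claim is immediate. The $m$-th residual in (1) equals $[\,-K_m\ \ I\,](X_m\theta-y_m)$, so (1) vanishes exactly when $A\theta=Uy$. This system is solvable because $AA^\top=UXX^\top U^\top$ is invertible. ∎

### B. Main results

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\Sigma$. When $\mu_{k+1}>0$, its effective ranks are

$$r_k=\frac{\sum_{i>k}\mu_i}{\mu_{k+1}},\qquad R_k=\frac{(\sum_{i>k}\mu_i)^2}{\sum_{i>k}\mu_i^2}.$$

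(We read the $\mathbf W$ in the last denominator of [1, Eq. (14)] as $\overline{\mathbf W}_M$.)

**Theorem 1 (Excess risk bound).** *Suppose Assumptions 1–4 hold, and let $\kappa$ satisfy (3). Fix any $b\ge3$ and suppose that $k^*=\min\{k\ge0:r_k\ge bn\}$ is at most $cn$. For every $t\ge1$, with probability at least $1-6e^{-t}-Ce^{-cn}$,*

$$\mathcal E\le\xi+C\sigma^2t\Big(\frac{k^*}{2n}+\frac{2n}{R_{k^*}}\Big)\Big(1+\frac{\nu t}{n}\Big), \tag{4}$$

*where*

$$\xi=\frac CM\sum_{m=1}^M\Big(\frac{\|\theta_0^*\|^2\operatorname{tr}W_m}{n}+t\,\|\theta_m^{\rm gt}-\theta_0^*\|_{Q_m}^2\Big). \tag{5}$$

Since $\nu\le n$, this gives the bound of [1],

$$\mathcal E\le\xi+\sigma^2c_1\Big(\frac{k^*}{2MN}+\frac{2MN}{R_{k^*}}\Big)(\mathbb V+1), \tag{6}$$

with $c_1=2Ct^2$. It does so for every heterogeneity measure $\mathbb V\ge0$, including the eigenvalue difference used in [1].

One may take $c_1=O(t)$ when $\nu t\le n$. The same is true for all $t\le n$ if $\mathbb V$ is relative, meaning $W_m\preceq(1+\mathbb V)W$, because then $\nu\le\kappa(1+\mathbb V)$.

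Each summand of $\xi$ is free of $\sigma$ and nonincreasing in $M$ and $N$. For a $\xi$ that does not depend on the sampled clients, replace the average by the population supremum. Alternatively, use $1/\delta$ times the population mean, at an extra failure probability $\delta$.

The following examples are not needed for the proof. They show that (6) fails if any one inequality in (3), or the condition $k^*\le cn$, is omitted. In each, $\theta_m^{\rm gt}=0$ and the covariance eigenvalues lie in $[0,1]$, so the $\mathbb V$ of [1] is at most $1$. As $\mathcal E$ scales with $\sigma^2$, no $\xi$ free of $\sigma$ can rescue the bound.

**Example 1 (A degenerate client).** Take $\alpha=0$, $N=1$ and $d=M^2+1$, with random signs for the entries of $z$ and for $\epsilon/\sigma$. Let $Q_1=e_1e_1^\top$ and $Q_m=\operatorname{diag}(1,M^{-2}I)$ for $m>1$, and let the population be uniform on these clients. Independent sampling reproduces this configuration with probability at least $1/e$.

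For large $M$ we have $k^*=1$ and $R_1=M^2$, so the last term of (6) is $O(\sigma^2/M)$. With probability tending to one, the validation rows are linearly independent and are fitted exactly. Client 1 then forces $|e_1^\top\hat\theta_0|=\sigma$, so $\mathcal E\ge\sigma^2$.

**Example 2 (An unseen client).** Take $\alpha=0$, $d\ge bn$ and Gaussian data. Let $Q_m=I$ with probability $M^{-2}$ and $Q_m=\eta I$ otherwise. With probability at least $1-1/M$, only the second kind is sampled. Then $\hat\theta_0$ scales as $\eta^{-1/2}$ while $W\succeq M^{-2}I$. So $\mathcal E\to\infty$ as $\eta\to0$, with the effective ranks unchanged.

**Example 3 (A resonant step size).** Fix $M$, and take $N=1$ and Gaussian data. Let $Q_m=\operatorname{diag}(1,\eta^4I)$, $d=1+\eta^{-4}$ and $\alpha=1-\eta$. As $\eta\to0$, we have $k^*=0$ and $n/R_0=O(\eta^4)$.

The Gram matrix of the last $d-1$ coordinates tends to $I$. By Proposition 1, $e_1^\top\hat\theta_0$ therefore converges in law to $a^\top U\epsilon/(1+\|a\|^2)$, where $U$ and $a=UXe_1$ take their limiting values. This limit is almost surely nonzero. Hence $\mathcal E\ge\eta^2(e_1^\top\hat\theta_0)^2$ is not $O(\eta^4)$.

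**Example 4 (Large $k^*$).** Take $\alpha=0$, $d\ge(b+1)n$, Gaussian data and $Q_m=\operatorname{diag}(I_n,\eta I)$. As $\eta\to0$, we have $k^*=n$, and the last term of (6) is $O(\sigma^2)$. But $\mathcal E\to\|G^{-1}\epsilon^v\|^2$, where $G$ is an $n\times n$ standard Gaussian matrix and $\epsilon^v$ is the validation noise. This has law $\sigma^2\chi_n^2/\chi_1^2$, which is of order $n\sigma^2$.

**Remark 1 (The size of $\xi$).** The proof outline in [1, Lemma 2] asserts a rate $\widetilde O(1/M)$ for the error caused by differing client parameters. Under the assumptions of [2], these parameters are independent of the features and have covariance $R^2I/d$, and the traces are bounded. The second term of (5) then has mean $O(t/d)$, which gives that rate.

Assumptions 1–4 alone do not give it. Take $\alpha=\sigma=0$, $Q_m=I$, $d=3n$, sign features, and $\theta_m^{\rm gt}=\pm e_1$ with equal probability. Then $\mathcal E\ge n/\|X\|^2\ge c$ with high probability.

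**Remark 2 (Finite-sample adaptation).** If test clients adapt using $\hat Q=X_m^{t\top}X_m^t/N$, the exact weight matrix is $W_m'=\mathbb E[(I-\alpha\hat Q)Q_m(I-\alpha\hat Q)]$; compare [4], [5]. With $\rho_m=\alpha^2\operatorname{tr}(Q_m^2)/N$,

$$\|v\|_{W_m'}^2\le\|v\|_{W_m}^2+\frac{\alpha^2}N\mathbb E\big[(x^\top v)^2\|x\|_{Q_m}^2\big]\le\|v\|_{W_m}^2+C\rho_m\|v\|_{Q_m}^2 .$$

Our proof uses only that $\theta_0^*$ is a fixed vector. So if $Q_m\preceq\kappa W_m$ throughout the population, Theorem 1 holds for this risk and its minimizer, with the right side multiplied by $C(1+\sup_m\rho_m)$. That factor is bounded under the trace assumption of [2].

It cannot be dropped in general. For Gaussian data with $Q_m=I$, $\alpha=1/2$ and $\theta_m^{\rm gt}=0$, we have $W_m'\succeq\rho_mI$. Moreover, $\|\hat\theta_0\|^2\ge\|U\epsilon\|^2/\|X\|^2\ge c\sigma^2n/d$ with high probability.

### C. Proof

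Write $k=k^*$ and $\tau=\sum_{i>k}\mu_i$. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with index above $k$. Denote the rows of $X$ by $x_j$ and their covariances by $Q_{(j)}$. From (3), the inequality $W_m\preceq CQ_m$ and $r_k\ge3n$, we get

$$c\Sigma\preceq Q_{(j)}\preceq\kappa\nu\Sigma,\qquad \sum_jQ_{(j)}\preceq2\kappa n\Sigma,\qquad \mu_{k+1}\le\frac\tau{3n}. \tag{7}$$

Write $y=X\theta_0^*+\zeta+\epsilon$, where $\zeta$ has blocks $X_m(\theta_m^{\rm gt}-\theta_0^*)$. The first step is deterministic.

**Lemma 1 (Two inequalities suffice).** *Suppose*

$$XX^\top\succeq c\tau I \tag{8}$$

*and*

$$n\Sigma\preceq C(A^\top A+\tau I). \tag{9}$$

*Then, with $F=\Sigma^{1/2}A^\dagger U$,*

$$\mathcal E\le C\Big(\frac{\tau\|\theta_0^*\|^2}n+\frac{\|\zeta\|^2}n+\|F\epsilon\|^2\Big),\qquad \|F\|_{\rm F}^2\le C\Big(\frac kn+\frac{\operatorname{tr}(X\Sigma\Pi X^\top)}{\tau^2}\Big).$$

*Proof.* By Proposition 1,

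$$\hat\theta_0-\theta_0^*=-(I-A^\dagger A)\theta_0^*+A^\dagger U\zeta+A^\dagger U\epsilon .$$

The first term lies in $\ker A$, so (9) bounds its squared $\Sigma$-norm by $C\tau\|\theta_0^*\|^2/n$.

By (8), $AA^\top\succeq c\tau I$. Applying (9) to $A^\dagger w$ gives $n\|A^\dagger w\|_\Sigma^2\le C\|w\|^2$, so $\|F\|^2\le C/n$. Together with (2) and $W\preceq\kappa\Sigma$, this proves the first claim.

The matrix $(I-\Pi)F$ has rank at most $k$, so its squared Frobenius norm is at most $Ck/n$. The remaining part is $\Pi F=\Pi\Sigma^{1/2}X^\top\cdot U^\top(AA^\top)^{-1}U$, and its second factor has norm at most $C/\tau$. ∎

We use two standard inequalities.

*Hanson–Wright* [14]. Let $z$ have independent centered entries with variance one and bounded subgaussian norm, and let $D\succeq0$ be fixed. For $t>0$, with probability at least $1-2e^{-t}$,

$$|z^\top Dz-\operatorname{tr}D|\le C\big(\sqrt t\,\|D\|_{\rm F}+t\|D\|\big)\le\tfrac14\operatorname{tr}D+C't\|D\|. \tag{10}$$

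*One-sided Bernstein* [15, Sec. 2.8]. Let $Y_1,\dots,Y_\ell$ be i.i.d., with subexponential norm at most $C$ and mean at least $\beta>0$. There is $a=a(C,\beta)<1$ such that, for every $\ell\ge1$,

$$\mathbb P\Big(\frac1\ell\sum_iY_i<\frac\beta2\Big)\le a^\ell. \tag{11}$$

Products of two subgaussian variables are subexponential [15, Sec. 2.7].

Inequality (10) has two immediate consequences for a fixed $D\succeq0$. First, apply it to the stacked vectors $z_j$ of a set $J$ of rows and use (7). With probability at least $1-2e^{-t}$,

$$\sum_{j\in J}x_j^\top Dx_j\le2\sum_{j\in J}\operatorname{tr}(Q_{(j)}D)+C\nu t\,\|D^{1/2}\Sigma D^{1/2}\|. \tag{12}$$

Second, let $Y$ be $X_m^t$ or $X_m^v$, and let $L\ge1$. With probability at least $1-2e^{-LN}$,

$$\|YDY^\top-\operatorname{tr}(Q_mD)I\|\le\tfrac12\operatorname{tr}(Q_mD)+CLN\|Q_m^{1/2}DQ_m^{1/2}\|. \tag{13}$$

Indeed, for a unit vector $u$ we have $Y^\top u=V_m\Lambda_m^{1/2}z'$, with $z'$ as in (10). Apply (10) with $t=(L+3)N$ on a $\frac14$-net of the sphere having at most $9^N$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net [15, Sec. 4.4].

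The next lemma reduces both (8) and (9) to statements about one vector.

**Lemma 2 (From one direction to all).** *Let $G\succeq0$ be random, $B\succeq0$ fixed and $s>0$. Suppose $\mathbb P(v^\top Gv<v^\top Bv)\le2e^{-2s}$ for every fixed $v$. Then, with probability at least $1-50e^{-s}$,*

$$B\preceq G+\frac{2\operatorname{tr}G}{s}\,I .$$

*Proof.* Let $\gamma$ be the standard Gaussian measure and $S=\{v:v^\top Gv<v^\top Bv\}$. By Fubini's theorem and Markov's inequality, $\gamma(S)\le e^{-s}/25$ with probability at least $1-50e^{-s}$. Fix such a $G$ and any $v$ with $\|v\|^2=s$, and draw $g\sim\gamma$.

Each of $v\pm g$ has density $e^{\langle v,\cdot\rangle-s/2}$ with respect to $\gamma$, and this density has $L^2(\gamma)$ norm $e^{s/2}$. By Cauchy–Schwarz, each of $v\pm g$ lies in $S$ with probability at most $1/5$. Also, $g^\top Gg>2\operatorname{tr}G$ has probability at most $1/2$.

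Hence some $g$ satisfies $v\pm g\notin S$ and $g^\top Gg\le2\operatorname{tr}G$. Adding the inequalities for $v+g$ and $v-g$ gives

$$v^\top(B-G)v\le g^\top(G-B)g\le2\operatorname{tr}G .\qquad∎$$

**Lemma 3 (The pooled Gram matrix).** *Inequality (8) holds with probability at least $1-Ce^{-cn}$.*

*Proof.* We divide the rows into boundedly many groups, which is what allows any $b\ge3$. Give row $j$ the weight $\operatorname{tr}(Q_{(j)}\Pi)$. The total weight is at most $2\kappa n\tau$. For a small constant $\eta$, start from singletons and merge two groups whenever their combined weight is at most $\eta n\tau$. At the end, all groups but at most one weigh more than $\eta n\tau/2$, so there are at most $C/\eta$ groups.

Fix a group $J$ and condition on the rows outside it. Let $P$ project onto the vectors in the range of $\Pi$ that are orthogonal to those rows, and put $G_J=X_JPX_J^\top$. Since $\Pi-P$ has rank at most $2n$, (7) gives

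$$\|P\Sigma P\|\le\frac\tau{3n},\qquad \operatorname{tr}(P\Sigma P)\ge\tau-2n\mu_{k+1}\ge\frac\tau3 .$$

For a fixed unit vector $u$, write $PX_J^\top u=Tz$, where $z$ stacks the $z_j$ with $j\in J$. Then

$$TT^\top=P\Big(\sum_{j\in J}u_j^2Q_{(j)}\Big)P\succeq cP\Sigma P .$$

By lowering the eigenvalues of $T^\top T$, we obtain $T^\top T\succeq cD$ for some $D\succeq0$ with the same nonzero eigenvalues as $P\Sigma P$. Apply (10) to $D$ with $t=2s$, where $s=c_2n$ and $c_2$ is small. This gives $u^\top G_Ju\ge c_3\tau$ with probability at least $1-2e^{-2s}$. Neither $c_2$ nor $c_3$ depends on $\eta$.

For a singleton, this already says $G_J\succeq c_3\tau I$. Any other group has weight at most $\eta n\tau$. For such a group, (12) with $D=\Pi$ and $t=\eta n$ gives $\operatorname{tr}G_J\le C\eta n\tau$, because $P\preceq\Pi$ and $\nu\mu_{k+1}\le\tau$. Lemma 2 then yields $G_J\succeq(c_3-C\eta)\tau I$. Fix $\eta$ so that $C\eta\le c_3/2$.

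With probability at least $1-Ce^{-cn}$, these bounds hold for all groups. As $P$ annihilates the rows outside $J$, every $u\in\mathbb R^{2n}$ then satisfies

$$\|X^\top u\|^2\ge u_J^\top G_Ju_J\ge\tfrac12c_3\tau\|u_J\|^2\quad\text{for every }J .$$

Averaging over the groups proves (8). ∎

The next lemma is the only estimate that uses the form of $U$.

**Lemma 4 (Adaptation preserves a fixed direction).** *There is $c_0>0$ such that, for every fixed $v$,*

$$\mathbb P\big(\|Av\|^2<c_0n\|v\|_\Sigma^2\big)\le e^{-c_0n}.$$

*Proof.* It suffices to find a constant $q<1$ such that, for each client,

$$\mathbb P\big(\|U_mX_mv\|^2<cN\|v\|_{Q_m}^2\big)\le q^N. \tag{14}$$

Indeed, a $\mathrm{Bin}(N,1-q)$ variable is at most $N$ and vanishes with probability $q^N$. By (7) and independence of the clients, $\|Av\|^2$ then stochastically dominates $c\|v\|_\Sigma^2\,\mathrm{Bin}(n,1-q)$, and (11) applies.

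To prove (14), write $Q,K,X^t,X^v$ for the matrices of client $m$ and normalize $\|v\|_Q=1$. Put

$$h=v-\frac\alpha NX^{t\top}X^tv,\qquad H=\frac{\alpha^2}NX^tQX^{t\top},\qquad \rho=\frac{\alpha^2}N\operatorname{tr}Q^2 .$$

By the definition of $U_m$,

$$\|U_mX_mv\|^2\ge\frac{\|X^vh\|^2}{1+\|K\|^2}. \tag{15}$$

We show that the numerator and the denominator both carry the factor $1+\rho$. This cancellation is why no trace bound is needed.

*Denominator.* Apply (13) to $X^t$ with $D=\alpha^2Q/N$. Then, given $X^t$, apply it to $X^v$ with $D=\alpha^2X^{t\top}X^t/N^2$. In the second case, $Q^{1/2}DQ^{1/2}$ has the same nonzero eigenvalues as the $N\times N$ matrix $H/N$. So, outside an event of probability $4e^{-LN}$,

$$\|H-\rho I\|\le\rho/2+C_2L,\qquad \|K\|^2\le CL\|H\|\le CL^2(1+\rho). \tag{16}$$

*Numerator.* We define an event $E$, depending on $X^t$, according to the size of $\rho$.

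- If $\rho\ge\max(4C_2L,32)$, let $E=\{\|X^tv\|^2\ge N/2\}$. On $E$ and (16), we have $\|h-v\|_Q^2=\|X^tv\|_H^2/N\ge\rho/8$. Hence $\|h\|_Q\ge\sqrt{\rho/8}-1\ge\sqrt{\rho/32}$.
- Otherwise, let $w=(I-\alpha Q)v/\|v\|_{W_m}$, so that $\|w\|_Q=1$. Then $w^\top Qh$ is the average, over the training rows, of the variables $w^\top Qv-\alpha(w^\top Qx_j)(x_j^\top v)$. They have mean $\|v\|_{W_m}\ge\kappa^{-1/2}$ and subexponential norm at most $C(1+|\alpha|\|Q\|)$. Let $E=\{w^\top Qh\ge\kappa^{-1/2}/2\}$. On $E$, we have $\|h\|_Q\ge\kappa^{-1/2}/2$.

By (11), there is a constant $a<1$, independent of $L$, such that $\mathbb P(E)\ge1-a^N$ in both cases and

$$\mathbb P\big(\|X^vh\|^2\ge N\|h\|_Q^2/2\ \big|\ X^t\big)\ge1-a^N .$$

Fix $L$ with $4e^{-L}\le(1-a)^2/2$. In both cases, $\|h\|_Q^2\ge c(1+\rho)$ on $E$ and (16). Thus (15) is at least $cN$, except with probability at most

$$f_N=1-(1-a^N)^2+4e^{-LN}.$$

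We have $f_N\le1-(1-a)^2/2$ for all $N\ge1$, and $f_N$ decays geometrically. So $q=\sup_Nf_N^{1/N}<1$, which proves (14). ∎

**Lemma 5 (The compressed covariance).** *If $k\le cn$, then (9) holds with probability at least $1-Ce^{-cn}$.*

*Proof.* For a small constant $\eta$, suppose $k\le\eta n$ and put $\Gamma=(\Sigma+\frac\tau{\eta n}I)^{-1}$. Then

$$\operatorname{tr}(\Sigma\Gamma)\le k+\eta n\le2\eta n,\qquad \|\Gamma^{1/2}\Sigma\Gamma^{1/2}\|\le1 .$$

By (7), the bound $\nu\le n$ and (12) with $t=\eta n$,

$$\operatorname{tr}(A\Gamma A^\top)\le\operatorname{tr}(X\Gamma X^\top)\le C\eta n^2 .$$

Lemma 4 allows us to apply Lemma 2 with $G=\Gamma^{1/2}A^\top A\Gamma^{1/2}$, $B=c_0n\Gamma^{1/2}\Sigma\Gamma^{1/2}$ and $s=c_0n/2$. Multiplying on both sides by $\Gamma^{-1/2}$ gives

$$c_0n\Sigma\preceq A^\top A+C\eta n\,\Gamma^{-1}=A^\top A+C\eta n\Sigma+C\tau I .$$

Choose $\eta=c_0/(2C)$ and move the middle term to the left. ∎

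**Proof of Theorem 1.** By Lemmas 3 and 5, Lemma 1 applies with probability at least $1-Ce^{-cn}$. Three scalar estimates remain, and each fails with probability at most $2e^{-t}$:

$$\|\zeta\|^2\le CtN\sum_m\|\theta_m^{\rm gt}-\theta_0^*\|_{Q_m}^2,\qquad \|F\epsilon\|^2\le Ct\sigma^2\|F\|_{\rm F}^2,$$

$$\operatorname{tr}(X\Sigma\Pi X^\top)\le C(n+\nu t)\sum_{i>k}\mu_i^2 .$$

The first two follow from (10) and $\|D\|\le\operatorname{tr}D$, the second conditionally on $X$. The third is (12) with $D=\Sigma\Pi$. Substitute them into Lemma 1, and use $\tau\le\operatorname{tr}\Sigma$ and $\sum_{i>k}\mu_i^2=\tau^2/R_k$. This gives (4) and (5). ∎

## IV. Conclusions

The minimum norm solution of MAML based personalized FL interpolates an orthonormal compression of the pooled data. Its excess risk bound follows from two matrix inequalities, and adaptation has to be analyzed only along a fixed direction. The resulting theorem holds for every threshold $b\ge3$, with constants depending on the nondegeneracy parameter $\kappa$. Some dependence on $\kappa$ is unavoidable, and we have not tried to optimize it.
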